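# Faithful Imputation without Complete Rows: A Dimension-Free Joint–Marginal Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

If each entry of a $d$-dimensional record is observed with probability $\rho$, one record in $\rho^{-d}$ is complete. The general guarantees for likelihood-based imputation pay this factor. We remove it for models built from product densities. These include latent class models, latent variable models with factorised decoders, and Gaussian positive semi-definite (PSD) kernel densities. Our main result is the inequality
$$\mathrm{TV}(p,p')\le 6\,\kappa(p)\,\kappa(p')\,\big(\mathbb E_S\|p_S-p'_S\|_1\big)^{c\rho},$$
where $S$ is the random set of observed coordinates and $c>0$ is universal. The quantity $\kappa$ measures latent complexity and is at most $k$ for a mixture of $k$ product densities. The inequality is independent of the dimension and the sample spaces, and it needs no separation, rank or smoothness condition. Consequently, masked maximum likelihood learns such a model with $D$ parameters to total variation $\varepsilon$ from $\tilde O(D)(2\kappa/\varepsilon)^{O(1/\rho)}$ incomplete rows. The order $1/\rho$ is optimal for the exponent of $1/\varepsilon$, and optimal up to a factor $\log(1/\rho)$ for the exponent of $\kappa$.

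## 1 Introduction

Wide data tables rarely contain a complete row. In a questionnaire with 200 items, each skipped independently with probability $0.2$, fewer than one respondent in $10^{19}$ answers everything. Laboratory panels and rating matrices are often sparser still. Practitioners nevertheless fit a joint density to such tables by maximising the likelihood of the observed entries, and then fill the gaps by sampling from it.

This procedure matches the *observed marginals*, whereas faithful imputation requires the *joint* law. Basteri, Ciliberto and Rudi [BCR26] make the distinction explicit for PSD kernel densities. They bound the masked Kullback–Leibler (KL) risk and pass to the joint law by dividing by the probability of a complete row. They point out that this probability can be exponentially small, and ask whether structural assumptions can replace it. They leave the question open even for a target with independent coordinates.

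We show that the property which makes these models easy to marginalise also makes them recoverable from their marginals. They are superpositions of product densities, and a superposition of moderate complexity cannot hide a discrepancy from a random mask. This holds even when the components overlap and the parameters are not identifiable.

**Contributions.** (1) We prove a dimension-free Hölder inequality between the joint and masked total variation distances, for signed and continuous mixtures of arbitrary product densities. (2) We deduce polynomial sample complexity for density estimation and imputation, including under mechanisms that never produce a complete row. (3) We obtain joint guarantees for trace-constrained PSD models, with fixed or learned anchors and precision. (4) For finite mixtures, we show that the exponent approaches its complete-data value as $\rho\to1$, uniformly in $d$. (5) We prove lower bounds that determine the order of the exponent in $\rho$.

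## 2 Related Work

*Likelihood-based imputation* is routinely carried out with latent class models [VGAS08] and deep latent variable models [MF19]. General nonparametric rates were recently obtained in [BCR26] and, for non-monotone missingness at random, in [CN26, ZHKN26]. All three assume that a complete row has probability at least some $c_0>0$. The last two recover the complete-data Hellinger rate up to a factor $c_0^{-1/2}$. With independently missing entries $c_0=\rho^{d}$, so these bounds become informative only after exponentially many rows.

*Moment methods* use low-order marginals and therefore tolerate missing entries. For mixtures of $k$ product distributions on binary data, [FOS08, CM19] give bounds of the form $(d/\varepsilon)^{\mathrm{poly}(k)}$. Identifying the parameters requires rank or separation conditions [AMR09] and, in the worst case, exponentially many samples in $k$ [GJMRS23]. Clustering of separated Gaussian mixtures with missing entries is studied in [Eve26].

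The closest precedent is *lossy population recovery* [DRWY12]. There the goal is to estimate the point probabilities of a law on $\{0,1\}^d$ from erased samples. Moitra and Saks [MS13] proved a polynomial bound for every $\rho$. Polyanskiy, Suresh and Wu [PSW17] found the sample complexity $\tilde\Theta(\varepsilon^{-2\max\{1,(1-\rho)/\rho\}})$; see also [DOS17]. In total variation, these results cover mixtures of $k$ *point masses*, and for that class they are sharper than ours. We allow arbitrary unknown product components, for which point probabilities are typically exponentially small or zero. The larger problem also behaves differently: its parametric regime does not extend to any $\rho<1$ (Theorem 5.6).

Our use of analytic continuation in the observation rate comes from [MS13, PSW17]. Their generating functions are bounded on a disc. Ours are not, and we control fractional moments instead. Varying the order of the moment along the boundary is an idea from Stein's interpolation theorem [Ste56]. Tensorising a one-coordinate inequality is familiar from hypercontractivity [Bec75]. The ingredients that produce the optimal order in $\rho$ are a family of *random* complex observation rates and a comparison of the resulting moments with the Shtarkov integral (Lemmas B.2 and B.3).

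## 3 Problem Formulation

**Notation.** Records lie in a product $\mathcal X_1\times\dots\times\mathcal X_d$ of $\sigma$-finite measure spaces. Coordinates may be discrete, continuous or vector-valued. For integrable $f$ and $S\subseteq[d]$, the marginal $f_S$ is obtained by integrating out the coordinates in $NS=[d]\setminus S$. We write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$ and $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. For $\rho\in(0,1]$, let $\mathrm{Ber}(\rho)$ be the law of a set containing each $j$ independently with probability $\rho$. Define
$$\Delta_\rho(f)=\mathbb E_{S\sim \mathrm{Ber}(\rho)}\|f_S\|_1 .$$
The letter $C$ denotes universal constants that may change between occurrences.

**Missing-data mechanism.** A record $X\sim p^\star$ is observed on a set $S\sim\mu(\cdot\mid X)$. The mechanism $\mu$ is unknown. It is missing at random (MAR), meaning that $\mu(S\mid x)=\mu(S\mid x_S)$. In place of a lower bound on the probability of a complete row, we assume the following.

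> **Assumption $(\rho,\beta)$.** Some randomised rule, given only $(S,x_S)$, selects a subset $T\subseteq S$ such that, for every $x$, the law of $T$ is within total variation $\beta$ of $\mathrm{Ber}(\rho)$.

The rule is used only in the analysis. Here are three examples.

- Entries are observed independently, each with probability at least $\rho$. Then $\beta=0$.
- Entries are visited in order, and entry $j$ is observed with a probability $\rho_j\ge\rho$ that depends arbitrarily on the earlier observations. Retaining an observed entry with probability $\rho/\rho_j$ gives $\beta=0$.
- $S$ is uniform among sets of a fixed size $s$, with $2\rho d\le s<d$, so no row is ever complete. Retaining a uniform subset of size $\min\{s,\mathrm{Bin}(d,\rho)\}$ gives $\beta\le e^{-\rho d/3}$ by Chernoff's bound.

**Learning goal.** From $N$ independent masked records we want to estimate $p^\star$ in total variation. For integrable $f$, put
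$$f^{\rm o}(S,x_S)=\mu(S\mid x_S)f_S(x_S),\qquad \|f\|_{\rm obs}=\|f^{\rm o}\|_1 .$$
If $p$ is a density, then $p^{\rm o}$ is the density of the masked record. The masked risk is $\mathcal L(p)=\mathrm{KL}(p^{\star{\rm o}}\|p^{\rm o})$. When the mask is independent of the data, this is the risk $\sum_S\mu(S)\mathrm{KL}(p^\star_S\|p_S)$ of [BCR26].

**Lemma 3.1.** *Under Assumption $(\rho,\beta)$, every density $p$ satisfies*
$$\Delta_\rho(p^\star-p)\le\|p^\star-p\|_{\rm obs}+4\beta\le\sqrt{2\mathcal L(p)}+4\beta .$$

*Proof.* The kernel $x\mapsto(T,x_T)$ factors through the masked record. It therefore maps $p^\star-p$ to a signed measure of norm at most $\|p^\star-p\|_{\rm obs}$. Replacing it by the $\mathrm{Ber}(\rho)$ masking kernel changes this norm by at most $2\beta\|p^\star-p\|_1\le4\beta$. The second inequality is Pinsker's. ∎

Accuracy in total variation gives faithful imputation, even for patterns that never occur in training.

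**Lemma 3.2.** *Mask $X\sim p^\star$ by any MAR mechanism $\mu'$, and complete it to $\tilde X$ by sampling from $p(\cdot\mid X_S)$. The laws of $(S,\tilde X)$ and $(S,X)$ are within total variation $2\,\mathrm{TV}(p^\star,p)$.*

*Proof.* Define the conditional density arbitrarily where $p_S=0$. The two laws have densities $\mu'(S\mid x_S)p^\star_S(x_S)p(x_{NS}\mid x_S)$ and $\mu'(S\mid x_S)p^\star(x)$. Each is within $L^1$ distance $\|p^\star-p\|_1$ of $\mu'(S\mid x_S)p(x)$. ∎

**Identifiability.** Structure in the target alone is not enough. Let $p^\star$ be uniform on $\{\pm1\}^d$, and let $p=p^\star\,(1+\frac12\prod_jx_j)$. All proper marginals agree, yet $\mathrm{TV}(p^\star,p)=1/4$. The complexity of the fitted density must therefore enter the bound as well.

## 4 Algorithm

**Latent complexity.** A *product representation* of a function $f$ is an identity
$$f(x)=\int_\Theta g_\theta(x)\,d\sigma(\theta),\qquad g_\theta(x)=\prod_{j=1}^d g_{\theta j}(x_j),$$
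together with a measurable envelope $G$ satisfying $G\ge g_\theta$ pointwise for all $\theta$. The $g_{\theta j}$ are probability densities, jointly measurable in $(\theta,x_j)$, and $\sigma$ is a finite signed measure. Set
$$M=|\sigma|(\Theta),\qquad K=\int G .$$
For a density $p$, let $\kappa(p)$ be the infimum of $MK$ over all its product representations.

An ordinary mixture has $M=1$. For the smallest envelope, $K$ is the Shtarkov integral of the components [Sht87]. It acts as an effective number of distinguishable components, and it can be finite when $\Theta$ is a continuum.

**Three model classes.** All size parameters below are at least $1$.

(i) *Latent class models* are mixtures of $k$ product laws on alphabets of size at most $b$.

(ii) *Factorised decoders* are the laws of $F_\vartheta(Z)+\mathcal N(0,I_d)$, with $Z$ uniform on $[0,1]^m$ and $\vartheta\in[-1,1]^D$. Each $F_\vartheta$ is $L$-Lipschitz for the Euclidean norms, and $\sup_z\|F_\vartheta(z)-F_{\vartheta'}(z)\|_\infty\le\Lambda\|\vartheta-\vartheta'\|_\infty$.

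(iii) *PSD kernel densities* on $\mathbb R^d$ have the form $p=\phi^\top Q\phi$, where
$$\phi_a(x)=\exp\Big(-\sum_j\eta_j(x_j-w_{aj})^2\Big),\qquad a=1,\dots,\ell .$$
The anchors $w_a$ lie in $[-1,1]^d$ and the precision $\eta$ lies in $[1/\Lambda,\Lambda]^d$. With $H=\int\phi\phi^\top$, we require $Q\succeq0$, $\mathrm{Tr}(QH)=1$ and $\mathrm{Tr}(Q\,\mathrm{diag}H)\le R$.

For a class $\mathcal P$ and $\gamma\in(0,1]$, an *upper bracket* is a nonnegative function of integral at most $1+\gamma$. Let $\mathsf N(\gamma)$ be the least number of upper brackets such that every $p\in\mathcal P$ lies pointwise below one of them.

**Theorem 4.1 (Complexity of the model classes).** *The following upper bounds hold.*

| Class | $\sup_p\kappa(p)$ | $\log\mathsf N(\gamma)$ |
|---|---|---|
| (i) | $k$ | $Ckdb\log(2kdb/\gamma)$ |
| (ii) | $(2\lceil L\rceil)^m$ | $CD\log(2d\Lambda/\gamma)$ |
| (iii), fixed anchors and precision | $\ell^3R$ | $C\ell^2\log(2\ell R/\gamma)$ |
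| (iii), free anchors and precision | $\ell^3R$ | $C\ell(\ell+d)\log(2\ell dR\Lambda/\gamma)$ |

The proof is in Appendix A.5.

**Masked maximum likelihood.** The estimator is the usual one. Let
$$\widehat{\mathcal L}(p)=-\frac1N\sum_{i=1}^N\log p_{S_i}(x_{i,S_i}).$$
Our results apply to any $\hat p\in\mathcal P$ such that
$$\widehat{\mathcal L}(\hat p)\le\widehat{\mathcal L}(p^\star)+\gamma. \tag{1}$$
If $p^\star\in\mathcal P$, this includes every $\gamma$-approximate minimiser of $\widehat{\mathcal L}$ over $\mathcal P$.

## 5 Theoretical Guarantees

**Proof roadmap.** A deterministic inequality converts masked error into joint error. A likelihood argument bounds the masked error. We combine the two, and then examine how far the exponent can be improved.

### 5.1 From marginals to the joint law

**Theorem 5.1 (Joint–marginal inequality).** *There is a universal $c\in(0,1)$ with the following property. For every $d$, every $\rho\in(0,1]$, and every $f$ with a product representation satisfying $0<M<\infty$ and $K<\infty$,*
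$$\frac{\|f\|_1}{M}\le 3K\left(\frac{\Delta_\rho(f)}{M}\right)^{c\rho}.$$
*In particular, any two densities satisfy*
$$\mathrm{TV}(p,p')\le6\,\kappa(p)\,\kappa(p')\,\Delta_\rho(p-p')^{c\rho}. \tag{2}$$

The proof is in Appendix A.1. Its idea is to replace coordinate $j$, with probability $1-t_j$, by a draw from a reference product law. This turns $f$ into a polynomial in $t$. The polynomial is small when the $t_j$ are random, real and of mean at most $\rho$, and it returns $f$ at $t=(1,\dots,1)$. We join these two situations by a holomorphic family of random $t_j$ along which a fractional moment stays below $K$. The family is controlled on almost a whole half-plane, in which the region of smallness has harmonic measure of order $\rho$.

Together with Lemma 3.1, the theorem answers the structural question of [BCR26].

**Corollary 5.2 (The masked risk controls the joint law).** *Under Assumption $(\rho,\beta)$,*
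$$\mathrm{TV}(p^\star,p)\le6\,\kappa(p^\star)\,\kappa(p)\,\big(\sqrt{2\mathcal L(p)}+4\beta\big)^{c\rho}.$$

If the target has independent coordinates and $p$ belongs to class (iii), the prefactor is at most $6\ell^3R$. The target need not belong to that class.

A bound on the joint KL divergence follows after mixing with a fixed density $u$, as in [BCR26]. If $p^\star\le\Gamma u$ and $\mathrm{TV}(p^\star,p)\le\varepsilon\le1$, then
$$\mathrm{KL}\big(p^\star\,\|\,(1-\varepsilon)p+\varepsilon u\big)\le2\varepsilon\big(1+\log(\Gamma/\varepsilon)\big).$$
This uses $a\log(a/b)\le(a-b)(1+\log(a/b))$ for $a\ge b>0$.

### 5.2 Learning error

Put $e_N=\gamma+N^{-1}\log(\mathsf N(\gamma)/\delta)$.

**Theorem 5.3 (Masked error).** *Let $p^\star\in\mathcal P$. With probability at least $1-\delta$, every $\hat p\in\mathcal P$ satisfying (1) obeys $\|\hat p-p^\star\|_{\rm obs}\le5\sqrt{e_N}$.*

This step is classical [WS95], and a localised version for MAR data appears in [ZHKN26]. Appendix A.2 gives a short proof.

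### 5.3 Combined convergence

**Theorem 5.4 (Faithful imputation without complete rows).** *Suppose that Assumption $(\rho,\beta)$ holds, that $p^\star\in\mathcal P$, and that $\kappa(p)\le\kappa$ on $\mathcal P$. With probability at least $1-\delta$, every $\hat p\in\mathcal P$ satisfying (1) obeys*
$$\mathrm{TV}(p^\star,\hat p)\le6\kappa^2\big(5\sqrt{e_N}+4\beta\big)^{c\rho}.$$
*In particular, let $\varepsilon\in(0,1)$ and $\gamma=(\varepsilon/2\kappa)^{14/(c\rho)}$, and suppose $\beta\le\gamma$. Then $\mathrm{TV}(p^\star,\hat p)\le\varepsilon$ as soon as*
$$N\ge(2\kappa/\varepsilon)^{14/(c\rho)}\,\log\big(\mathsf N(\gamma)/\delta\big).$$
*On that event, imputing a fresh record from $\hat p$ has error at most $2\varepsilon$ under every MAR mechanism.*

*Proof.* The first bound combines (2), Lemma 3.1 and Theorem 5.3. Under the stated choices $e_N\le2\gamma$, so the bound is at most
$$6\kappa^2(12\sqrt\gamma)^{c\rho}\le72\kappa^2(\varepsilon/2\kappa)^7\le\varepsilon .$$
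The last claim is Lemma 3.2. ∎

### 5.4 Light missingness

For finite representations, little is lost when few entries are missing, however large $d$ may be.

**Theorem 5.5.** *For every $\alpha\in(0,1)$ there is $\rho_\alpha<1$ with the following property. Let $f=\sum_{i=1}^k\sigma_ig_i$, where the $g_i$ are product densities and $\sum_i|\sigma_i|\le1$. Then $\|f\|_1\le k\,\Delta_\rho(f)^\alpha$ for all $\rho\ge\rho_\alpha$.*

The proof is in Appendix A.3. For classes (i) and (iii), with $\beta=0$ and $\rho\ge\rho_\alpha$, the rate in $N$ is therefore $\tilde O(N^{-\alpha/2})$.

### 5.5 Optimality

Consider $\mathrm{Ber}(\rho)$ masks. An *imputer* is any Markov kernel from masked records to complete records. It is *$\varepsilon$-faithful for $p$* if its output on a fresh masked draw from $p$ has law within total variation $\varepsilon$ of $p$. A kernel may ignore its input, so this notion includes density estimation.

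**Theorem 5.6 (Lower bounds).** *In each case below there are two mixtures of at most $k$ Gaussians with covariance $I_d$ for which the following holds. Any procedure that, for each of the two mixtures, returns an $\varepsilon$-faithful imputer with probability at least $2/3$ needs the stated number $N$ of masked records.*

*(a) Fix $0<\rho<\rho'<1$. For all small $\varepsilon$, one can take $k,d=O_{\rho,\rho'}(\log(1/\varepsilon))$, and*
$$N\ge C^{-1}(3\varepsilon)^{-2/\rho'}.$$

*(b) Let $\rho\le1/C$ and $\varepsilon=1/4$. For infinitely many $k$, one can take $d=O(\rho^{-3}\log k)$, and*
$$N\ge k^{1/(C\rho\log(1/\rho))}.$$

The proof is in Appendix A.4. The pair in (a) also shows that the exponent in (2) cannot exceed $\rho$, even with an arbitrary polynomial in $\kappa$ as prefactor. After rescaling, all these mixtures are PSD densities with diagonal $Q$ and $R=1$.

## 6 Computation and Sample Complexity

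Theorems 4.1 and 5.4 give the following sufficient sample sizes for $\varepsilon\le1/2$, up to logarithmic factors.

| Class | Number of incomplete rows |
|---|---|
| Latent class models | $db\,(k/\varepsilon)^{O(1/\rho)}$ |
| Factorised decoders | $D\,\big((2L)^m/\varepsilon\big)^{O(1/\rho)}$ |
| PSD, fixed anchors and precision | $(\ell R/\varepsilon)^{O(1/\rho)}$ |
| PSD, free anchors and precision | $d\,(\ell R/\varepsilon)^{O(1/\rho)}$ |

In the third row the sample size does not depend on $d$ or on the conditioning of $H$. Each marginal likelihood is linear in $Q$, with coefficients available in closed form [BCR26]. The estimator is therefore the solution of a convex program of polynomial size. In the other rows the likelihood is not concave. There the guarantee applies to any output satisfying (1), and we make no claim about the time needed to find one.

## 7 Discussion

**Limitations and future directions.** First, the constant $c$ produced by the proof is very small. The best exponent in (2), allowing a prefactor polynomial in $\kappa$, lies between $c\rho$ and $\rho$, and we have not determined it. A factor $\log(1/\rho)$ also separates our two bounds on the exponent of $\kappa$.

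Second, Theorem 5.4 assumes a well-specified model. Inequality (2) extends to approximate representations by the triangle inequality, but the approximation error is then also raised to the power $c\rho$.

Third, for PSD models we constrain $\mathrm{Tr}(Q\,\mathrm{diag}H)$. The analysis in [BCR26] penalises the trace of $Q$ against the kernel Gram matrix. We do not know whether that penalty alone suffices.

Finally, Assumption $(\rho,\beta)$ excludes designs in which a small group of variables is never observed together, unless $\beta$ is large.

## 8 Conclusion

For models built from product densities, matching randomly masked marginals forces the joint laws to match, at a rate independent of the dimension. The cost of missing data is polynomial in the latent complexity and the accuracy, with degree of order $1/\rho$. Masked maximum likelihood attains this order without knowing the mechanism and without needing a complete row.

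## A Theoretical Guarantees

### A.1 Proof of Theorem 5.1

By scaling, assume $M=1$, so that $\pi=|\sigma|$ is a probability measure. Put $\varepsilon=\|f\|_1$ and $\Delta=\Delta_\rho(f)$. We may assume $\varepsilon>0$, and then $0<\Delta\le\varepsilon\le1\le K$. Set
$$B=\log(3K/\varepsilon)>0 .$$
We must show that $c\rho\log(1/\Delta)\le B$.

**Step 1. A reference density.** We find an everywhere positive product density $r=\prod_jr_j$ such that
$$A=\{|f|>e^{-B}r\}\qquad\text{satisfies}\qquad r(A):=\int_Ar\ge\varepsilon/3. \tag{3}$$

Let $A_0=\{|f|\ge\varepsilon G/(2K)\}$. The integral of $|f|$ outside $A_0$ is at most $\varepsilon/2$. Since $|f|\le\int g_\theta\,d\pi$, some $\theta_0$ satisfies $\int_{A_0}g_{\theta_0}\ge\varepsilon/2$. On $A_0$ we have $|f|\ge\frac32e^{-B}g_{\theta_0}$.

Choose positive densities $e_j$ on $\mathcal X_j$, and set $r^{(n)}=\prod_j\big((1-\frac1n)g_{\theta_0j}+\frac1ne_j\big)$. These converge pointwise to $g_{\theta_0}$. By Fatou's lemma,
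$$\liminf_n\int r^{(n)}\,\mathbf 1\{|f|>e^{-B}r^{(n)}\}\ge\varepsilon/2 .$$
Thus $r=r^{(n)}$ satisfies (3) for large $n$.

**Step 2. A polynomial.** Put $u_{\theta j}=g_{\theta j}/r_j-1\ge-1$. For $t\in\mathbb C^d$, let $t[S]=\prod_{j\in S}t_j\prod_{j\notin S}(1-t_j)$ and define
$$\Phi(t,x)=\int\prod_j\big(1+t_ju_{\theta j}(x_j)\big)\,d\sigma(\theta)=\sum_{S\subseteq[d]}t[S]\,\frac{f_S(x_S)}{r_S(x_S)} .$$
This is a polynomial in $t$ with $r$-integrable coefficients, and $\Phi(\mathbf 1,x)=f(x)/r(x)$. In what follows, $\mathbb E$ averages over $x\sim r$ and over an independent random vector $t$.

Suppose that the $t_j$ are independent, take values in $[0,1]$, and have means at most $\rho$. Then
$$\mathbb E|\Phi|\le\sum_S(\mathbb E\,t[S])\,\|f_S\|_1\le\Delta. \tag{4}$$
Indeed, $S\mapsto\mathbb E\,t[S]$ is the law of a set containing each $j$ independently with probability $\mathbb Et_j\le\rho$, and $\|f_S\|_1$ is increasing in $S$.

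**Step 3. A moment bound near the real axis.** Let
$$\mathcal T=\{a+ib:\ 0\le a\le1.1,\ |b|\le a/8\}.$$
Take $t=a+ib\in\mathcal T$ and $u\ge-1$, and put $y=au\ge-1.1$. Then
$$(1+y/2)^4-|1+tu|^2\ge y^2\Big(\frac{1+y}2+\frac{y^2}{16}-\frac1{64}\Big)\ge0,$$
because the last factor is increasing for $y\ge-4$ and equals $0.01$ at $y=-1.1$. Hence $|1+tu|^{1/2}\le1+au/2$.

For $t\in\mathcal T^d$, put $s_j=\frac12\mathrm{Re}\,t_j\in[0,1]$. We obtain
$$|\Phi(t,x)|^{1/2}\le\sup_\theta\prod_j(1+s_ju_{\theta j})\le\sum_Ss[S]\,\frac{G_S}{r_S}.$$
Each $G_S$ has integral $K$, so
$$\mathbb E|\Phi|^{1/2}\le K\qquad\text{whenever }t\in\mathcal T^d. \tag{5}$$

**Step 4. A moment bound for random complex rates.** Let $V_1,\dots,V_d$ be independent and uniform on $[0,1]$. For $\lambda\in[\frac14,\frac12]$ and $\mathrm{Re}\,z>0$, put
$$t_j=\lambda\,(1+V_jz)^{-3/2}. \tag{6}$$
Let $C_0,c_1$ be the constants of Lemma B.2. We claim that
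$$\mathbb E|\Phi|^q\le K\qquad\text{if }\ \cos\arg z\ge C_0|z|^{-1/2}\ \text{ and }\ q=c_1\cos\arg z. \tag{7}$$

For $0\le i\le d$, define
$$F_i=\mathbb E_t\int\Big(\int\prod_{j\le i}g_{\theta j}(x_j)^{1/q}\prod_{j>i}|1+t_ju_{\theta j}(x_j)|\,d\pi(\theta)\Big)^q\prod_{j>i}r_j(x_j)\,dx .$$
Then $\mathbb E|\Phi|^q\le F_0$ and $F_d\le\int G=K$.

To compare $F_{i-1}$ with $F_i$, fix $(x_j,t_j)$ for $j\ne i$ and absorb the corresponding factors into $\pi$. The resulting measure is finite almost everywhere, since $g_{\theta j}\le G_{\{j\}}$ and $G_{\{j\}}$ is integrable. Lemma B.3, applied in coordinate $i$, gives $F_{i-1}\le F_i$. This proves (7).

**Step 5. Continuation in a half-plane.** Write $\mathbb E_A$ for $\mathbb E$ conditioned on $x\in A$. By Jensen's inequality, for every $q>0$,
$$\mathbb E_A\log|\Phi|\le\frac1q\log\frac{\mathbb E|\Phi|^q}{r(A)} . \tag{8}$$
By (3), we also have $1/r(A)\le K/r(A)\le e^B$.

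Let $v_\lambda(z)=\mathbb E_A\log|\Phi|$, with $t$ given by (6). For fixed $(V,x)$, the integrand is the logarithm of the modulus of a holomorphic function of $z$. It has an integrable upper bound, locally uniformly in $z$. By Fatou's lemma and Fubini's theorem, $v_\lambda$ is subharmonic, with the value $-\infty$ allowed.

For $\mathrm{Re}\,\zeta>0$, define
$$z(\zeta)=R_0\big(1+\zeta+\sqrt{1+\zeta}\big),\qquad R_0=9C_0^2 .$$
With $y=|1+\zeta|\ge1$, we have $R_0y\le|z|\le2R_0y$ and $\mathrm{Re}\,z\ge R_0\,\mathrm{Re}\sqrt{1+\zeta}\ge R_0\sqrt{y/2}$. Therefore
$$\cos\arg z\ge\frac1{3\sqrt y}\ge C_0|z|^{-1/2}.$$
By (7) and (8), with $C_1=5/c_1$,
$$v_\lambda(z(\zeta))\le\frac{3B\sqrt y}{c_1}\le C_1B\,\mathrm{Re}\sqrt{1+\zeta}.$$
It follows that
$$\tilde v(\zeta)=v_\lambda(z(\zeta))-C_1B\,\mathrm{Re}\sqrt{1+\zeta}$$
is subharmonic and nonpositive on the right half-plane.

For real $\zeta\ge2/\rho$, the point $z(\zeta)$ is real and at least $2/\rho$. Then $t_j\in[0,1]$, and $\mathbb Et_j\le3/(2z)\le\rho$ by Lemma B.2. So (4) and (8) give $v_\lambda(z)\le\log\Delta+B$, and hence $\tilde v(\zeta)\le\log\Delta$.

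Apply Lemma B.1 with the slit $[2/\rho,\infty)$. For $\zeta\in[1,2]$,
$$\tilde v(\zeta)\le\tfrac2\pi\arcsin(\rho\zeta/2)\,\log\Delta\le\tfrac\rho4\log\Delta .$$
The interval $I=[z(1),z(2)]\subset[2,\infty)$ is universal, and we have shown that
$$v_\lambda(z)\le2C_1B+\tfrac\rho4\log\Delta\qquad\text{for all }z\in I,\ \lambda\in[\tfrac14,\tfrac12]. \tag{9}$$

**Step 6. Continuation to complete observation.** Put $\lambda(z)=(4+z)/(4+4z)$. Then $\lambda(0)=1$, and $\lambda(z)\in[\frac14,\frac12]$ for $z\in I$. For $\mathrm{Re}\,z>-1$, let
$$v(z)=\mathbb E_A\log|\Phi|\qquad\text{with}\qquad t_j=\lambda(z)(1+V_jz)^{-3/2}.$$
As before, $v$ is subharmonic.

For real $z\in[0,z(2)]$ and $V_j\in[0,1]$, the values $t_j$ range over a compact subset of $(0,1]$, which lies in the interior of $\mathcal T$. By uniform continuity there is a universal open rectangle $\Omega\supset[0,z(2)]$ on which $t\in\mathcal T^d$ for every $V$. By (5) and (8), $v\le2B\le2C_1B$ on $\Omega$. On $I$ we have $v(z)=v_{\lambda(z)}(z)$, so (9) applies.

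Let $\omega_0>0$ be the harmonic measure of $I$ in $\Omega\setminus I$, seen from $0$. It is a universal constant. Lemma B.1, applied to $v-2C_1B$, gives
$$v(0)\le2C_1B+\tfrac14\omega_0\rho\log\Delta .$$
At $z=0$ every $t_j$ equals $1$. By (3), $v(0)=\mathbb E_A\log(|f|/r)\ge-B$. Hence $c\rho\log(1/\Delta)\le B$ with $c=\omega_0/(8C_1+4)$.

**Step 7. Two densities.** Let $p$ and $p'$ have representations with parameters $(M_1,K_1)$ and $(M_2,K_2)$. All four numbers are at least $1$. The difference $p-p'$ has a representation with
$$1\le M=M_1+M_2\le2M_1M_2,\qquad K=K_1+K_2\le2K_1K_2 .$$
Thus $\|p-p'\|_1\le12M_1K_1M_2K_2\,\Delta_\rho(p-p')^{c\rho}$. Taking infima proves (2). ∎

### A.2 Proof of Theorem 5.3

For an upper bracket $\bar p$, let
$$a(\bar p)=\mathbb E\sqrt{\bar p_S(X_S)/p^\star_S(X_S)}=\int\sqrt{\bar p^{\rm o}\,p^{\star{\rm o}}}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ all $\mathsf N(\gamma)$ brackets satisfy
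$$\prod_{i=1}^N\sqrt{\bar p_{S_i}(x_{i,S_i})/p^\star_{S_i}(x_{i,S_i})}\le a(\bar p)^N\,\mathsf N(\gamma)/\delta .$$
Take a bracket $\bar p\ge\hat p$. By (1), the left side is at least $e^{-N\gamma/2}$. So $1-a(\bar p)\le-\log a(\bar p)\le e_N-\gamma/2$.

Since $\int\bar p^{\rm o}=\int\bar p\le1+\gamma$, we obtain
$$h^2(\bar p^{\rm o},p^{\star{\rm o}})\le\gamma+2(1-a(\bar p))\le2e_N .$$
Cauchy–Schwarz gives $\|\bar p-p^\star\|_{\rm obs}\le\sqrt{12e_N}$. Finally, $\|\bar p-\hat p\|_{\rm obs}\le\gamma\le\sqrt{e_N}$, and $\sqrt{12}+1<5$. ∎

### A.3 Proof of Theorem 5.5

The case $\rho=1$ is trivial. Fix $q\in(\alpha,1)$. The function
$$(t,u)\mapsto\big(1+qu\,\mathrm{Re}\,t-|1+tu|^q\big)\,\frac{2+u}{u^2}$$
extends continuously to $\{|t-1|\le\frac12\}\times[-1,\infty]$. At $t=1$ it equals $q(1-q)$ for $u=0$ and $q$ for $u=\infty$, and it is positive elsewhere by strict concavity. By compactness, there is an open disc $\Omega$ centred at $1$, of radius $r_q\le\frac12$, such that
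$$|1+tu|^q\le1+qu\,\mathrm{Re}\,t\qquad(t\in\Omega,\ u\ge-1).$$

Let $r$ be any positive product density, and define $\Phi$ as in Step 2 of A.1. Each $u_{ij}$ has mean zero under $r_j$. Subadditivity of $y\mapsto y^q$ and independence give, on $\Omega$,
$$\mathbb E|\Phi(t\mathbf 1,x)|^q\le\sum_i|\sigma_i|^q\le k^{1-q}.$$
The logarithm of the left side is subharmonic in $t$, because an integral of log-subharmonic functions is log-subharmonic. By (4) and Jensen's inequality, it is at most $q\log\Delta_\rho(f)$ on the slit $\Omega\cap[0,\rho]$.

For $\rho>1-r_q$, put $s=(1-\rho)/r_q$. A Möbius map to the half-plane shows that the slit has harmonic measure $\omega=\frac2\pi\arcsin\frac{1-s}{1+s}$ seen from $1$. Choose $\rho_\alpha$ so that $q\omega\ge\alpha$ for $\rho\ge\rho_\alpha$. Lemma B.1 yields
$$\int|f|^qr^{1-q}\le k^{1-q}\Delta_\rho(f)^\alpha .$$
By Fatou's lemma, this also holds for $r=g_i$. Since $|f|^{1-q}\le\sum_i|\sigma_i|^{1-q}g_i^{1-q}$ and $\sum_i|\sigma_i|^{1-q}\le k^q$, we conclude that $\|f\|_1\le k\,\Delta_\rho(f)^\alpha$. ∎

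### A.4 Proof of Theorem 5.6

**Step 1. Reduction to testing.** Suppose that
$$\mathrm{TV}(p,p')>2\varepsilon+\mathrm{TV}(p^{\rm o},p'^{\rm o}).$$
By data processing and the triangle inequality, no imputer is $\varepsilon$-faithful for both laws. A successful procedure therefore distinguishes them, so the two laws of the training sample are at total variation at least $1/3$. This forces
$$N\,\mathrm{TV}(p^{\rm o},p'^{\rm o})\ge\tfrac13\qquad\text{and}\qquad N\,h^2(p^{\rm o},p'^{\rm o})\ge\tfrac19 .$$

**Step 2. Part (a).** Apply Lemma B.4 with $n$ defined by $e^{-\rho'n}=3\varepsilon$. Since $\rho'<1$, for small $\varepsilon$ the masked total variation is at most $17e^{-n}<\varepsilon$. Step 1 gives $N\ge e^{2n}/51^2=(3\varepsilon)^{-2/\rho'}/51^2$.

**Step 3. The construction for part (b).** Apply Lemma B.4 with $\rho'=2\rho$ and $n=1/(200\rho)$. We obtain $p^0,p^1$ in dimension $O(\rho^{-3})$, each with at most $3+2n$ components, and $\mathrm{TV}(p^0,p^1)\ge0.99$. Put $\bar p=(p^0+p^1)/2$ and $g=(p^0-p^1)/2$. Then $\Delta_\rho(g)\le17e^{-n}$.

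We amplify this pair with a code of large dual distance, as in the standard construction of bounded independence [ABI86]. Let $m$ be a large multiple of $4$. A Hamming ball of radius $m/25$ in $\mathbb F_2^m$ has fewer than $2^{m/4}$ points. By a union bound, some $(m/4)\times m$ binary matrix has no nonzero kernel vector of weight at most $m/25$. Let $\mathcal C$ be its row space, and set
$$p=\frac1{|\mathcal C|}\sum_{b\in\mathcal C}\ \bigotimes_{i=1}^mp^{b_i},\qquad p'=\bar p^{\otimes m}.$$
For small $\rho$, each has at most $(6+4n)^m\le\rho^{-m}$ components. Take $k=\lfloor\rho^{-m}\rfloor$.

**Step 4. The masked laws are close.** Expand $p^{b_i}=\bar p+(-1)^{b_i}g$. Then $p-p'$ is a sum over the nonzero $y\in\mathcal C^\perp$ of tensor products, with factor $g$ on the support of $y$ and $\bar p$ elsewhere. Since $\Delta_\rho$ is a norm and is multiplicative on tensor products, for small $\rho$ we have
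$$\Delta_\rho(p-p')\le2^m(17e^{-n})^{m/25}\le e^{-m/(C\rho)} .$$

**Step 5. The joint laws are far apart.** Some test distinguishes $p^0$ from $p^1$ with both error probabilities at most $0.01$. Apply it to every block. With probability tending to one as $m\to\infty$, the decoded word is within distance $m/50$ of the latent word $b$.

Under $p$, we have $b\in\mathcal C$. Under $p'$, the word $b$ is uniform, so it lies within distance $m/25$ of $\mathcal C$ with probability at most $2^{-m/2}$. The event that the decoded word is within $m/50$ of $\mathcal C$ therefore shows that $\mathrm{TV}(p,p')\ge0.9$ for large $m$. Step 1 gives $N\ge\frac23e^{m/(C\rho)}$, which proves (b). ∎

### A.5 Proof of Theorem 4.1

**Class (i).** The sum of the components is an envelope, so $\kappa\le k$. Round every mixing weight and conditional probability up to a multiple of $\tau=\gamma/(2k+2bd)$. The resulting function dominates the density and has mass at most $(1+k\tau)(1+b\tau)^d\le1+\gamma$. Counting the roundings gives the entropy bound.

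**Class (ii).** Split $[0,1]^m$ into $\lceil L\rceil^m$ equal cubes. For one cube with centre $z_0$, and $\xi\sim\mathcal N(0,I_d)$, put
$$W=\sup_z\,\langle\xi,F_\vartheta(z)-F_\vartheta(z_0)\rangle .$$
The supremum of the Gaussian components indexed by this cube has integral at most $\mathbb Ee^W$.

The Sudakov–Fernique inequality states that a centred Gaussian process with smaller increment variances has a smaller expected supremum [Ver18]. Comparing with $L\langle\xi',z-z_0\rangle$, where $\xi'\sim\mathcal N(0,I_m)$, gives $\mathbb EW\le m/\sqrt{2\pi}$. Moreover, $W$ is a $\frac12\sqrt m$-Lipschitz function of $\xi$. Gaussian concentration then gives $\mathbb Ee^W\le e^{\mathbb EW+m/8}\le2^m$. Summing over the cubes bounds $\kappa$.

For the brackets, take a $\tau$-net of the parameters in the sup norm. At each net point, replace every one-dimensional Gaussian factor by its supremum over shifts of size at most $\Lambda\tau$. The resulting mass is at most $(1+\Lambda\tau)^d$, so $\tau=\gamma/(2d\Lambda)$ suffices.

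**Class (iii).** Write $p=\sum_{a,b}\tilde Q_{ab}\psi_a\psi_b$, where $\psi_a=\phi_a/\|\phi_a\|_2$, $\tilde Q\succeq0$ and $\mathrm{Tr}\,\tilde Q\le R$. Each $\psi_a\psi_b$ is a product density multiplied by $\langle\psi_a,\psi_b\rangle\le1$. Hence $K\le\ell^2$ and
$$M\le\sum_{a,b}|\tilde Q_{ab}|\le\Big(\sum_a\tilde Q_{aa}^{1/2}\Big)^2\le\ell R .$$
With fixed anchors and precision, rounding the entries of $\tilde Q$ up to multiples of $\gamma/\ell^2$ gives the brackets.

In the general case, partition the range of $(\tilde Q,w,\eta)$ into cubes of side $\tau\le1/(Cd\Lambda)$. A one-dimensional factor of $\psi_a$ has the form $(2\eta/\pi)^{1/4}e^{-\eta(x-w)^2}$. On a cube containing $(w_0,\eta_0)$, its derivatives in $w$ and $\eta$ are bounded by $C\Lambda\eta_0^{1/4}e^{-\eta_0(x-w_0)^2/4}$. Its pointwise oscillation over the cube thus has $L^2$ norm at most $C\Lambda\tau$.

Expanding the product, the oscillation of $\psi_a$ has $L^2$ norm at most $(1+C\Lambda\tau)^d-1\le Cd\Lambda\tau$. By Cauchy–Schwarz, the oscillation of $p$ has $L^1$ norm at most $C\ell^2Rd\Lambda\tau$. For $\tau=\gamma/(C\ell^2Rd\Lambda)$, the supremum of the densities in a cube is therefore an upper bracket. There are at most $(CR\Lambda/\tau)^{\ell^2+\ell d+d}$ cubes. ∎

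## B Extra Lemmas

The first lemma is a special case of the classical two-constants theorem [Ran95, §4.3].

**Lemma B.1.** *Let $\Omega$ be an open disc, rectangle or half-plane. Let $I\subset\Omega$ be a nondegenerate real interval, closed in $\Omega$, with $\Omega\setminus I$ connected. Let $\omega>0$ be the harmonic measure of $I$ in $\Omega\setminus I$, extended by $1$ on $I$. If $v$ is subharmonic and nonpositive on $\Omega$, and $v\le-n$ on $I$ for some $n\ge0$, then $v\le-n\omega$ on $\Omega$.*

For the right half-plane and $I=[x_0,\infty)$, we have $\omega(\zeta)=\frac2\pi\mathrm{Re}\arcsin(\zeta/x_0)$. Indeed, $\zeta\mapsto\arcsin(\zeta/x_0)$ maps the slit half-plane conformally onto the strip $0<\mathrm{Re}<\pi/2$, and sends the slit to the right edge.

**Lemma B.2 (Scalar inequality).** *Let $C_0=2^{11}$. There is a universal $c_1\in(0,\frac13]$ with the following property. Let $\lambda\in[\frac14,\frac12]$, $\mathrm{Re}\,z>0$, and $t=\lambda(1+Vz)^{-3/2}$ with $V$ uniform on $[0,1]$. Then*
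$$|t|\le\tfrac12,\qquad\mathbb E|t|\le\frac3{2|z|},\qquad|1+tu|\ge\max\Big\{\frac12,\frac{|t|(1+u)}3\Big\}\quad(u\ge-1). \tag{10}$$
*If moreover $\cos\arg z\ge C_0|z|^{-1/2}$ and $q=c_1\cos\arg z$, then*
$$\mathbb E|1+tu|^q\le1+qu\,\mathbb E\,\mathrm{Re}\,t\qquad(u\ge-1). \tag{11}$$

*Proof.* For $\mathrm{Re}\,s\ge0$, put $\tau(s)=\lambda(1+s)^{-3/2}$. Then $|\tau(s)|\le\frac12\min\{1,|s|^{-3/2}\}$ and $|\arg\tau(s)|\le3\pi/4$. This gives the first two claims in (10).

For $u\ge-1$, the number $\xi=\tau(s)u$ lies in the star-shaped set
$$\Xi=\{|\xi|\le\tfrac12\}\cup\{|\arg\xi|\le3\pi/4\}.$$
On the disc, $|1+\xi|\ge\frac12$. On the sector, $|1+\xi|\ge\max\{1,|\xi|\}/\sqrt2$. If $u\le0$, then $|t|(1+u)\le\frac12$. If $u\ge0$, then $|t|(1+u)\le\frac32\max\{1,|tu|\}$. These facts prove the third claim in (10).

Let $\chi(y)=\min\{y^2,|y|\}$, and note that $a^2\chi(y)\le\chi(ay)\le a\chi(y)$ for $a\in[0,1]$. From $\xi-\log(1+\xi)=\int_0^\xi\frac{y}{1+y}\,dy$ we get
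$$|\xi-\log(1+\xi)|\le2\chi(|\xi|)\quad(\xi\in\Xi),\qquad \xi-\log(1+\xi)\ge\tfrac14\chi(\xi)\quad(\xi>-1\text{ real}).$$

Fix $u\ge-1$, and define
$$J(s)=\tau(s)u-\log(1+\tau(s)u).$$
This function is holomorphic on the right half-plane and continuous up to its boundary. It satisfies $|J(s)|\le\chi(u)\min\{1,|s|^{-3/2}\}$. On the positive real axis $J\ge0$. On $[0,1]$ we have $\tau\ge2^{-7/2}$, so $J\ge2^{-9}\chi(u)$ there.

By Cauchy's theorem, the integral of $J$ along the ray through $z$ equals its integral along the positive real axis. Therefore
$$\mathbb EJ(Vz)=\frac1z\int_0^zJ(s)\,ds=\frac1z\Big(\int_0^\infty J(s)\,ds-E\Big),$$
where $E$ is the integral over the part of the ray beyond $z$, and $|E|\le2\chi(u)|z|^{-1/2}$. Taking real parts,
$$\mathrm{Re}\,\mathbb EJ(Vz)\ge\frac{\chi(u)}{|z|}\big(2^{-9}\cos\arg z-2|z|^{-1/2}\big)\ge2^{-10}\,\frac{\chi(u)}{|z|}\cos\arg z. \tag{12}$$

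Now let $\xi\in\Xi$ and $y=\log|1+\xi|$. We have $|y|\le2|\xi|$ for $|\xi|\le1$, and $|y|\le\log(1+|\xi|)$ for $|\xi|\ge1$. Hence $y^2e^{\max\{y,0\}/2}\le C\chi(|\xi|)$. For $0<q\le\frac12$, Taylor's formula gives
$$|1+\xi|^q\le1+q\log|1+\xi|+Cq^2\chi(|\xi|).$$
Put $\xi=tu$ and take expectations. By (10) and (12),
$$\mathbb E|1+tu|^q\le1+qu\,\mathbb E\,\mathrm{Re}\,t-\frac{q\,\chi(u)}{|z|}\big(2^{-10}\cos\arg z-Cq\big).$$
The last bracket is nonnegative when $c_1$ is small enough. ∎

**Lemma B.3 (One-coordinate comparison).** *Let $t$ and $q$ be as in (11). Let $r>0$ and $(g_\theta)$ be probability densities on the same space, with the $g_\theta$ bounded by a common function that is finite almost everywhere. For every finite measure $\pi$,*
$$\int r\ \mathbb E_t\Big(\int\big|1+t(g_\theta/r-1)\big|\,d\pi\Big)^q\le\int\Big(\int g_\theta^{1/q}\,d\pi\Big)^q .$$

*Proof.* Both sides are homogeneous of degree $q$ in $\pi$, so we may take $\pi$ to be a probability measure. Fix $x$. Let $Y=g_\theta(x)/r(x)$ with $\theta\sim\pi$, and denote its mean and variance by $\bar Y$ and $s^2$. Put $b=|1+t(\bar Y-1)|$. Then
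$$\int|1+t(Y-1)|^2\,d\pi=b^2+|t|^2s^2 .$$
By Cauchy–Schwarz and the concavity of $y\mapsto y^q$,
$$\Big(\int|1+t(Y-1)|\,d\pi\Big)^q\le b^q+q\,b^{q-1}\Big(\sqrt{b^2+|t|^2s^2}-b\Big).$$

By (10), $b^{q-1}\le2$ and $b\ge|t|\bar Y/3$. For $s>0$, it follows that
$$\sqrt{b^2+|t|^2s^2}-b=\frac{|t|^2s^2}{\sqrt{b^2+|t|^2s^2}+b}\le\frac{3|t|s^2}{\sqrt{\bar Y^2+s^2}+\bar Y}=3|t|\big(\|Y\|_{L^2(\pi)}-\bar Y\big).$$
For $s=0$ both ends vanish. Since $6q|t|\le1$, inequality (11) now gives
$$\mathbb E_t\Big(\int|1+t(Y-1)|\,d\pi\Big)^q\le1+q(\bar Y-1)\,\mathbb E\,\mathrm{Re}\,t+\|Y\|_{L^2(\pi)}-\bar Y .$$

Integrate against $r$ and use $\int r\bar Y=1$. The right side becomes $\int\|g_\theta\|_{L^2(\pi)}$. This is at most $\int\|g_\theta\|_{L^{1/q}(\pi)}$, because $1/q\ge2$. ∎

The last lemma combines Gaussian smoothing of a lattice [MR07] with the device of placing a one-dimensional mixture along a single direction [DKS17].

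**Lemma B.4 (A hard pair).** *Let $0<\rho<\rho'<1$, $\gamma=(\rho'-\rho)/2$, $n\ge3$ and $d\ge n/\gamma^2$. There are two mixtures $p^0,p^1$, each of at most $3+n\sqrt{\rho'/\gamma}$ Gaussians with covariance $I_d$, such that*
$$\mathrm{TV}(p^0,p^1)\ge e^{-\rho'n},\qquad\mathbb E_{S\sim\mathrm{Ber}(\rho)}\,h^2(p^0_S,p^1_S)\le(17e^{-n})^2 .$$

*Proof.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density and $a=\pi/\sqrt{2\rho'n}$. For $b\in\{0,1\}$, put
$$\nu^b=2a\sum_{i\equiv b\ (\mathrm{mod}\,2)}\varphi_{1/\gamma}(ai)\,\delta_{ai}.$$
Delete the atoms with $|ai|>2\sqrt{n/\gamma}+2a$. Their total mass is at most $\mathbb P(|\mathcal N(0,1)|>2\sqrt n)\le e^{-2n}$, and at most $3+n\sqrt{\rho'/\gamma}$ atoms remain. Normalise the result to a probability measure $\tilde\nu^b$. Let $p^b$ be the law of $X=Z\mathbf 1/\sqrt d+\mathcal N(0,I_d)$, with $Z\sim\tilde\nu^b$.

Under $p^b$, the statistic $\cos\big(\pi\langle X,\mathbf 1\rangle/(a\sqrt d)\big)$ has mean $(-1)^be^{-\pi^2/(2a^2)}=(-1)^be^{-\rho'n}$. This proves the first bound.

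Suppose that $1/v\le\rho+\gamma$, and define $v'$ by $1/v'=\gamma+1/v\le\rho'$. Completing the square and applying Poisson summation gives, for every $y$,
$$\left|\frac{(\nu^b*\varphi_v)(y)}{\varphi_{v+1/\gamma}(y)}-1\right|=\Big|2a\sum_{i\equiv b}\varphi_{v'}(ai-v'y/v)-1\Big|\le2\sum_{l\ge1}e^{-nl^2}\le3e^{-n}.$$
Thus $h(\nu^b*\varphi_v,\varphi_{v+1/\gamma})\le3e^{-n}$. Deleting the atoms adds at most $e^{-n}$ to this distance, and normalising at most doubles the sum. Consequently
$$h(\tilde\nu^0*\varphi_v,\ \tilde\nu^1*\varphi_v)\le16e^{-n}.$$

Given a nonempty $S$, the statistic $\frac{\sqrt d}{|S|}\sum_{j\in S}X_j$ is sufficient for $Z$. Its law is $\tilde\nu^b*\varphi_v$ with $v=d/|S|$. Hence $h(p^0_S,p^1_S)\le16e^{-n}$ whenever $|S|\le(\rho+\gamma)d$. By Hoeffding's inequality, this condition fails with probability at most $e^{-2d\gamma^2}\le e^{-2n}$. Since $h^2\le2$ always, the expectation is at most $258\,e^{-2n}\le(17e^{-n})^2$. ∎
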